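\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RL}{\mathcal{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Prescribed expansion rates and Lagrangian uncertainty]{Prescribed expansion rates and Lagrangian uncertainty in incompressible flows on the torus}
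\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fields of finite-time Lyapunov exponents, and the divergence rate fields of Branicki and Uda, are used to draw conclusions about trajectories. We determine, up to a borderline case, which smooth flows can be uniformly approximated by flows that have a given smooth field. The setting is smooth, deterministic, incompressible flow on $\T^d$, with one time window for each final time (for instance a fixed initial time, or a sliding window). The field is either the largest finite-time Lyapunov exponent or a normalised $\alpha$-divergence rate, $0\leqslant\alpha\leqslant1$, of a Gaussian measure carried by the derivative flow. The latter includes the Kullback--Leibler rate.

For $d\geqslant3$, every smooth function that strictly exceeds the field of a given flow is exactly the field of another smooth flow, whose velocity is uniformly as close as we please to the given one. Conversely, a uniform limit can only lower the field. In particular, every smooth positive function is the Lyapunov exponent field of a fluid that is almost at rest, and such a fluid reproduces the divergence rate field of a generic flow exactly. For $d=2$ the opposite holds: a smooth flow that is a uniform limit of smooth flows with a common field has that same field.
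\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\phi_{s,t}$ be the flow of an incompressible velocity field. A standard way to display its trajectory structure is to attach to each initial point one number, which measures how strongly $\phi_{s,t}$ stretches a small neighbourhood of that point. The best known choice is the finite-time Lyapunov exponent (FTLE), whose ridges are often read as barriers to transport \cite{SLM}. Branicki and Uda \cite{BU1} introduced a probabilistic alternative, the $\varphi$-divergence rate field $\RL$. They proposed to improve the Lagrangian predictions of a model $b$ for a true velocity $b^\dagger$ by minimising a loss of the form
\begin{equation}\label{loss}
\int_0^T\!\!\int\big|\RL[b^\dagger](t,x)-\RL[b](t,x)\big|^p\,dx\,dt ,
\end{equation}
in which the initial time is fixed \cite[(2.5)]{BU1}. Both uses assume that the field carries information about where particles go. This raises three questions.
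\begin{itemize}[leftmargin=0.9cm]
\item[\bf (i)] Which functions are expansion rate fields?
\item[\bf (ii)] Which motions of particles are compatible with a given field?
\item[\bf (iii)] What does a vanishing loss \eqref{loss} guarantee about the predictions of the model?
\end{itemize}

We study these questions for smooth deterministic flows on the torus, and for fields computed from the derivative flow. In dimension three and higher, every smooth positive function occurs, after a normalisation in the case of divergence rates. The only information that such a field retains about trajectories, once an arbitrarily small error in position is allowed, is an upper bound on their stretching. For a generic true flow, the loss vanishes on models in which no particle moves appreciably. None of this flexibility is present in the plane.

Earlier work falls into two groups. On the side of Lagrangian analysis, particular flows are known in which FTLE ridges are not transport barriers \cite{BW,Hal}. Thiffeault and Boozer \cite{TB} showed that the exponents and their characteristic directions obey differential constraints. Our result shows that, for $d\geqslant3$, no constraint is left on a smooth positive largest exponent taken alone. The loss \eqref{loss} was motivated by an inequality that bounds the divergence between two predictions by the difference of their divergence rates (\cite[(2.4)]{BU1}, \cite[\S5.2]{BU2}). That inequality cannot hold in general: a shear and its reverse have the same rates, but deform a Gaussian differently. One could hope that such exceptions come only from symmetries. We show that they occur for generic flows.

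On the side of partial differential equations, maps with prescribed singular values have been constructed in the Lipschitz class by Baire category and convex integration methods \cite{DM}, which can also accommodate a constraint on the determinant \cite{MS}. These solutions satisfy the equation only almost everywhere. DeTurck and Yang \cite{DY} constructed smooth solutions in three dimensions, but only locally. Our main theorem has the form of the Nash--Kuiper theorem \cite{Na,Ku}, in that every strictly `short' flow is a uniform limit of exact solutions. Here, however, the solutions are infinitely differentiable in space and time. We are not aware of an earlier result of this kind for expansion rates.

The proof starts from a single corrugation, an idea due to Nash and Kuiper. The corrugation is turned into an exact solution by inverting the linearised equations with a \emph{differential} operator and applying the Nash--Moser theorem. The principle that underdetermined equations may be inverted in this way is Gromov's \cite[\S2.3.8]{Gr}; see \cite{CL} for an application to fluids. His theorem concerns generic operators, whereas ours is constrained by isotropy and incompressibility. The main work is to design a corrugation for which the inverse exists at every point, uniformly in the frequency. The planar result uses Riccati equations for the curvatures of the strain lines, a mechanism due to Gevirtz \cite{Ge}.

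Section \ref{s_main} gives the setup and states the results, and section \ref{s_back} collects background material. The construction for $d\geqslant3$ occupies section \ref{s_flex}. The converse and the planar case are treated in section \ref{s_lim}. Section \ref{s_pred} draws the consequences for Lagrangian predictions, and section \ref{s_concl} lists open problems. Two computations are deferred to the Appendix.

\section{Main results}\label{s_main}

\subsection{Basic setup and notation}

Throughout, $\M=\T^d=\R^d/\mathbb Z^d$ and $\Ic=[0,T]$. Smooth means $\mathcal C^\infty$ up to the boundary. We write $\B$ for the space of smooth divergence-free velocity fields $b:\Ic\times\M\to\R^d$, with the $\mathcal C^\infty$ topology, and $\phi_{s,t}$ for the flow of $b$.

\begin{definition}[\textbf{\textit{Window scheme}}]\rm
A \emph{window scheme} is a smooth function $a:\Ic\to\Ic$ that vanishes near $t=0$ and satisfies $a(t)<t$ for $t>0$. The window $[a(t),t]$ has length $\ell(t)=t-a(t)$, and its \emph{window map} is $\Phi_t=\phi_{a(t),t}$.
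\end{definition}

The scheme $a\equiv0$ is the one used in \eqref{loss}. Sliding windows are discussed in Remark \ref{scope}. Since $\Phi_0=\mathrm{id}$, there are smooth matrix fields $A$ and $E$ on $\Ic\times\M$ such that
\begin{equation}\label{AE}
D\Phi_t=I+\ell A,\qquad D\Phi_t^{\top}D\Phi_t=I+\ell E,\qquad E=A+A^\top+\ell A^\top\!A .
\end{equation}
The \emph{FTLE field} is
\[
\Lambda[b](t,x)=\frac1\ell\log\|D\Phi_t(x)\|_2=\frac1{2\ell}\log\big(1+\ell\lambda_{\max}(E)\big).
\]
Here and below, removable singularities at $\ell=0$ or $\alpha\in\{0,1\}$ are filled in by continuity.

For $0\leqslant\alpha\leqslant1$ let $\varphi_\alpha(u)=(\alpha u+1-\alpha-u^\alpha)/(\alpha(1-\alpha))$ and $\mathcal D_\alpha(\nu\|\mu)=\int\varphi_\alpha(d\nu/d\mu)\,d\mu$. The value $\alpha=1$ gives the Kullback--Leibler (KL) divergence, and $\alpha=\frac12$ gives a multiple of the squared Hellinger distance. With $\mu$ the standard Gaussian measure on $\R^d$, the \emph{divergence rate field} is
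\[
\RL_\alpha[b](t,x)=\frac1\ell\,\mathcal D_\alpha\big(D\Phi_t(x)_\#\mu\,\big\|\,\mu\big).
\]
This is the field of \cite[\S4.3, \S5.1]{BU1} for the derivative flow and a centred Gaussian perturbation. It vanishes at $t=0$ for every $b$, so we normalise it. Put $\tau=(1-\alpha)\ell$ and
\begin{equation}\label{Gam}
\G_\alpha[b]=\Gamma_\alpha(\ell,E),\qquad
\Gamma_\alpha(\ell,E)=\frac12\int_0^1 s\,\tr\big[E^2(I+s\ell E)^{-1}(I+s\tau E)^{-1}\big]\,ds .
\end{equation}
By Lemma \ref{gauss} below, $\RL_1=\ell\,\G_1$, and for $t>0$ each $\RL_\alpha$ is a strictly increasing function of $\G_\alpha$. Thus two flows have the same $\RL_\alpha$ if and only if they have the same $\G_\alpha$.

From now on a window scheme is fixed, and $\G$ denotes any one of the \emph{expansion rate fields} $\Lambda$ or $\G_\alpha$, $0\leqslant\alpha\leqslant1$. The function $\G[b]$ is continuous and nonnegative, and it vanishes exactly where $E=0$.

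\subsection{Outline of main results}

\smallskip\noindent{\bf (I)} In three or more dimensions the field can be raised at will, at an arbitrarily small cost in velocity.

\begin{theorem}[\textbf{\textit{Prescribed expansion rates}}]\label{main}
Let $d\geqslant3$ and $b\in\B$. Let $g\in\mathcal C^\infty(\Ic\times\M)$ satisfy $g>\G[b]$ at every point. Then there are a constant $C$ and, for all large integers $N$, fields $b_N\in\B$ such that
\[
\G[b_N]=g\ \text{ on }\Ic\times\M,\qquad \|b_N-b\|_\infty\leqslant C/N,\qquad \|\nabla b_N\|_\infty\leqslant C .
\]
\end{theorem}

By Gronwall's inequality the trajectories of $b_N$ and $b$ differ by $O(1/N)$. Taking $b=0$ shows that every smooth positive function is the field of a fluid that is almost at rest.

\smallskip\noindent{\bf (II)} The hypothesis of Theorem \ref{main} is necessary, apart from its strictness, and so is the restriction on the dimension.

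\begin{theorem}[\textbf{\textit{Limits of flows with a common field}}]\label{lim}
Let $d\geqslant2$ and $b_N,b\in\B$. Suppose that $\G[b_N]=g$ for all $N$, and that the flows of $b_N$ converge uniformly to the flow of $b$. Then $\G[b]\leqslant g$. If $d=2$, then $\G[b]=g$.
\end{theorem}

\noindent{\bf (III)} For a generic true flow, a vanishing loss is compatible with the absence of any appreciable relative motion in the model.

\begin{cor}\label{gen}
Let $d\geqslant3$. There is an open and dense set $\B_0\subset\B$ with the following property. For every $b^\dagger\in\B_0$, every $\alpha\in[0,1]$, every smooth $U:\Ic\to\R^d$ and every $\delta>0$, there is $b\in\B$ such that
\[
\RL_\alpha[b]=\RL_\alpha[b^\dagger]\ \text{ on }\Ic\times\M,\qquad \sup_{t,x}|b(t,x)-U(t)|<\delta .
\]
\end{cor}

\begin{rem}\label{scope}\rm The scope of these statements is as follows.
\begin{itemize}[leftmargin=0.8cm]
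\item[(i)] Theorem \ref{main} covers a sliding window of any length $\ell_0$. Shift time so that $b$ is given on $[1,T]$ and $g$ on $[1+\ell_0,T]$, and take a scheme with $a(t)=t-\ell_0$ for $t\geqslant1+\ell_0$. Extend $b$ and then $g$ smoothly to earlier times, keeping $g>\G[b]$. Backward fields are covered by reversing time.
\item[(ii)] One field is prescribed at a time. We make no claim about prescribing forward and backward fields together, or the fields of all windows $[s,t]$.
\item[(iii)] The FTLE field of a given flow need not be smooth where the largest singular value is multiple. For a positive target that is merely continuous, Theorem \ref{main} gives uniform approximation only. The fields $\G_\alpha[b]$ are always smooth.
\item[(iv)] The target $g$ may come from data or from a stochastic flow, provided that it is smooth and exceeds $\G[b]$. The flows that we construct are deterministic. For a fixed nondegenerate additive noise, the moments of the derivative flow are bounded in terms of $\|b\|_\infty$ \cite{MNP}, so small drifts cannot produce arbitrary stretching there.
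\end{itemize}
\end{rem}

\section{General framework and background results}\label{s_back}

\begin{lem}[\textbf{\textit{Gaussian formulas}}]\label{gauss}
The function $\Gamma_\alpha$ is smooth on the set where $E$ is symmetric and $I+\ell E$ is positive definite. With $\varkappa=\alpha(1-\alpha)\ell^2$,
\begin{gather}
2\varkappa\,\Gamma_\alpha=\log\det(I+\tau E)-(1-\alpha)\log\det(I+\ell E),\label{logdet}\\
\partial_E\Gamma_\alpha=\tfrac12E(I+\ell E)^{-1}(I+\tau E)^{-1},\qquad
\ell\,\RL_\alpha=\frac{1-\exp(-\varkappa\,\G_\alpha)}{\alpha(1-\alpha)} .\label{grad}
\end{gather}
\end{lem}
\noindent{\it Proof.} See Appendix \ref{app_gauss}.

\begin{lem}[\textbf{\textit{Recovering a flow from its window maps}}]\label{rebuild}
Let $(\Phi_t)_{t\in\Ic}$ be a smooth family of volume-preserving diffeomorphisms of $\M$ with $\Phi_0=\mathrm{id}$. Then it is the family of window maps of some $b\in\B$, whose flow is
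\begin{equation}\label{comp}
\phi_{0,t}=\Phi_t\circ\Phi_{a(t)}\circ\Phi_{a(a(t))}\circ\cdots .
\end{equation}
The number of factors needed depends only on the window scheme.
\end{lem}
\noindent{\it Proof.} There are $t_1,c>0$ with $a=0$ on $[0,t_1]$ and $a(t)\leqslant t-c$ on $[t_1,T]$. Hence some iterate of $a$ vanishes identically, and \eqref{comp} is a finite composition. It defines a smooth volume-preserving isotopy with $\phi_{0,t}=\Phi_t\circ\phi_{0,a(t)}$. \qed

\medskip
The next lemma writes incompressibility in terms of a potential. Let $\partial_1,\dots,\partial_d$ be commuting vector fields on a manifold. Summing over repeated indices, we write $(\nabla u)_{ij}=\partial_ju_i$ and $\dv u=\partial_ju_j$ for a vector $u$, and $(\dv\Omega)_j=\partial_l\Omega_{jl}$ for a matrix $\Omega$. The adjugate of a matrix $P$ is $\adj P$.

\begin{lem}[\textbf{\textit{The Jacobian in divergence form}}]\label{piola}
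Let $M$ be a matrix field with $\partial_lM_{ij}=\partial_jM_{il}$, and let $\ell$ be a function with $\partial_j\ell=0$ for all $j$. Put
\[
P_s=M+s\ell\,\nabla u,\qquad Q(u)=\int_0^1\adj(P_s)\,u\,ds .
\]
Then $\det P_1-\det M=\ell\dv Q(u)$. Moreover, the derivative of $Q$ in the direction $w$ is
\[
Q'(u)w=\adj(P_1)\,w+\dv(\Sigma w),
\]
where $\Sigma w$ is an antisymmetric matrix that is linear in the value of $w$ and polynomial in $\ell,M,u,\nabla u$.
\end{lem}
\noindent{\it Proof.} See Appendix \ref{app_piola}.

\begin{theorem}[\textbf{\textit{Nash--Moser}}; {\cite[Part III, Theorem 1.1.3]{Ham}}]\label{NM}
Let $\mathcal F$ be a smooth tame map from an open subset $\mathcal V$ of a tame Fr\'echet space to a tame Fr\'echet space. If its derivative has a smooth tame family of right inverses on $\mathcal V$, then $\mathcal F(\mathcal V)$ is open.
\end{theorem}

We use this only for spaces $\R\times\mathcal C^\infty(Z;\R^q)$, where $Z$ is a compact manifold with boundary, and only for nonlinear differential operators. These are the maps whose value at a point is a smooth function of that point, of the real parameters, and of finitely many derivatives of the arguments there. Such spaces are tame and such maps are smooth tame \cite[Part II, \S1.3 and \S2.2]{Ham}.

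\section{Flows with prescribed expansion rates}\label{s_flex}

The proof of Theorem \ref{main} is split into three parts. We first rewrite the problem with an additional fast variable and a small parameter $\eps$. Proposition \ref{base} solves the resulting system for $\eps=0$, and Proposition \ref{inv} inverts its linearisation near that solution.

\subsection{The two-scale equations}

Let $\psi_t$ be the flow of the given field $b$ from time $0$ to time $t$, and let $\Psi_t$ be its window map. Write $M=D\Psi_t=I+\ell A_*$, with corresponding matrix $E_*$ as in \eqref{AE}.

If $\G=\G_\alpha$, put $\Gamma=\Gamma_\alpha$. If $\G=\Lambda$, put $\Gamma(\ell,E)=\lambda_{\max}(E)$ and replace $g$ by the smooth function $(e^{2\ell g}-1)/\ell$. In both cases we have $\Gamma(\ell,E_*)<g$, and we must achieve $\Gamma(\ell,E)=g$.

Let $\Theta_t(x)\in\T$ be the last coordinate of $\psi_{a(t)}^{-1}(x)$, and let $n(t,x)\neq0$ be its gradient in $x$. The images under $\psi_{a(t)}$ of the first $d-1$ coordinate vector fields span $n^\perp$. So there is a smooth orthonormal frame $\ee_1,\dots,\ee_d$ on $\Ic\times\M$ with $\ee_d=n/|n|$.

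On $Z=\Ic\times\M\times\T$, with coordinates $(t,x,\theta)$, consider the vector fields
\[
\partial_j=\eps\,\partial_{x_j}+n_j(t,x)\,\partial_\theta,\qquad j=1,\dots,d,\quad\eps\in\R .
\]
They commute because $n$ is locally a gradient. They are skew-adjoint for $dx\,d\theta$, and $M$ and $\ell$ satisfy the hypotheses of Lemma \ref{piola}. Until the end of \S\ref{s_inv}, the operators $\nabla$ and $\dv$ refer to these vector fields. For $u:Z\to\R^d$ set
\[
A=A_*+\nabla u,\qquad P=I+\ell A=M+\ell\,\nabla u,\qquad E=A+A^\top+\ell A^\top\!A .
\]
We look for $u$ and an antisymmetric matrix field $\Omega$ on $Z$ such that
\begin{equation}\label{sys}
Q(u)-\dv\Omega=0,\qquad\Gamma(\ell,E)-g=0 .
\end{equation}
Since $\dv\dv\Omega=0$, the first equation and Lemma \ref{piola} give $\det P=1$.

\subsection{An exact solution for $\eps=0$}

Fix $(t,x)$, write matrices in the frame $(\ee_j)$, and identify $n^\perp$ with $\R^{d-1}$. Let $K$ be the upper left $(d-1)\times(d-1)$ block of $E_*$, and let $m_*\in\R^{d-1}$ consist of the first $d-1$ entries of its last column.

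For $v\in\R^{d-1}$ consider $A=A_*+Mv\otimes\ee_d$. Then $P=M(I+\ell\,v\otimes\ee_d)$ has determinant one, and the corresponding matrix $E$ is
\begin{equation}\label{Em}
E(m)=\begin{pmatrix}K&m\\ m^\top&\eta+\ell\,m\cdot(I+\ell K)^{-1}m\end{pmatrix},\qquad m=m_*+(I+\ell K)v,
\end{equation}
where $\eta=(\det(I+\ell K)^{-1}-1)/\ell$. The last entry is forced by $\det(I+\ell E)=1$.

\begin{lem}\label{ell}
There are a positive definite matrix $H$ and a number $r>0$, both smooth in $(t,x)$, such that $m_*\cdot Hm_*<r^2$, and $\Gamma(\ell,E(m))=g$ whenever $m\cdot Hm=r^2$. In the FTLE case, the largest eigenvalue of $E(m)$ is simple on this ellipsoid, with eigenvector $e=\big((g-K)^{-1}m,\,1\big)$.
\end{lem}

\noindent{\it Proof.} In the FTLE case $g-E_*$ is positive definite, and hence so is $g-K$. The Schur complement of $g-K$ in $g-E(m)$ equals $r^2-m\cdot Hm$, where
\[
H=(g-K)^{-1}+\ell(I+\ell K)^{-1},\qquad r^2=g-\eta .
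\]
It is positive at $m=m_*$. Where it vanishes, $g-E(m)$ is positive semidefinite with kernel $\R e$.

In the divergence case put $H=(I+\ell K)^{-1}(I+\tau K)^{-1}$. Since $\ell(I+\ell K)^{-1}-\tau(I+\tau K)^{-1}=\alpha\ell H$, a Schur complement gives
\[
\det(I+\tau E(m))=\det(I+\tau K)\,\big(1+\tau\eta+\varkappa\,m\cdot Hm\big).
\]
Note that $1+\tau\eta>0$, because $1+\ell\eta>0$. By \eqref{logdet},
\[
m\cdot Hm=2(1+\tau\eta)\int_0^{\Gamma(\ell,E(m))-\Gamma(\ell,E(0))}e^{2\varkappa s}\,ds .
\]
This holds for $\varkappa>0$, and by continuity in $(\alpha,\ell)$ also for $\varkappa=0$. Define $r^2$ by the right-hand side with $g$ in place of $\Gamma(\ell,E(m))$. \qed

\medskip
We now need a closed curve on this ellipsoid whose average is $m_*$. This is where $d\geqslant3$ is used: for $d=2$ the ellipsoid consists of two points.

By compactness, $m_\circ=r^{-1}H^{1/2}m_*$ satisfies $|m_\circ|\leqslant\rho<1$ on $\Ic\times\M$. Choose a trigonometric polynomial curve $\gamma:\R/2\pi\mathbb Z\to\R^{d-1}$ such that
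\begin{equation}\label{gamma}
|\gamma|=1,\qquad\dot\gamma\neq0,\qquad\{|y|\leqslant\rho\}\subset\text{the interior of the convex hull of }\gamma .
\end{equation}
For $d=3$ take the unit circle. To add a dimension, replace $\gamma(\vartheta)$ by $(\cos\vartheta,\ \sin\vartheta\,\gamma(j\vartheta))$ with $j$ a large integer. The curves so obtained have speed at least one and can be made as dense in the sphere as we please, which gives \eqref{gamma}.

Fix an integer $j_0$ larger than the degree of $\gamma$. The function
\[
c\mapsto\int_0^{2\pi}\exp\big(c\cdot(\gamma(\vartheta)-m_\circ)+\cos j_0\vartheta\big)\,d\vartheta
\]
has a positive definite Hessian and, by \eqref{gamma}, tends to infinity with $|c|$. Its unique minimiser $c(t,x)$ is smooth by the implicit function theorem. With this minimiser put
\begin{equation}\label{W}
W(\vartheta)=\exp\big(c\cdot\gamma(\vartheta)+\cos j_0\vartheta\big),\qquad
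\theta=\int_0^\vartheta W\Big/\int_0^{2\pi}W .
\end{equation}
The second formula defines $\vartheta$ as a smooth function of $(t,x,\theta)$ that is analytic in $\theta$. The condition for a minimum says that $\int_0^1\gamma(\vartheta)\,d\theta=m_\circ$. The term $\cos j_0\vartheta$ ensures that $W$ is never constant, which is needed in Lemma \ref{noexp}.

\begin{prop}\label{base}
For $\eps=0$ the system \eqref{sys} has a smooth solution $(u_0,\Omega_0)$ for which $A=A_*+Mv\otimes\ee_d$ and $E=E(m)$, where
\[
m=rH^{-1/2}\gamma(\vartheta),\qquad v=(I+\ell K)^{-1}(m-m_*).
\]
\end{prop}

\noindent{\it Proof.} The function $v$ has mean zero in $\theta$. Let $v_1$ and $v_2$ be the mean-zero solutions of $|n|\,\partial_\theta v_1=v$ and $|n|\,\partial_\theta v_2=v_1$. They take values in $n^\perp$. Put
\[
u_0=Mv_1,\qquad\Omega_0=v_2\otimes\ee_d-\ee_d\otimes v_2 .
\]
Then $\nabla u_0=Mv\otimes\ee_d$, so the second equation holds by Lemma \ref{ell}. Moreover $\adj(P_s)=(I-s\ell\,v\otimes\ee_d)M^{-1}$, and therefore $Q(u_0)=v_1=\dv\Omega_0$. \qed

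\subsection{Inversion of the linearised equations}\label{s_inv}

For $(\eps,u)$ near $(0,u_0)$ we have $J=\det P>0$, and $\Gamma$ is smooth near the values of $(\ell,E)$. Put
\[
S=2P\,\partial_E\Gamma,\qquad B=P^\top S=2(I+\ell E)\,\partial_E\Gamma .
\]
The derivative of $\Gamma(\ell,E)$ with respect to $u$, in the direction $w$, is $S:\nabla w=S_{ij}\partial_jw_i$. The matrix $B$ is symmetric. In the divergence case and in the FTLE case it equals, respectively,
\begin{equation}\label{B}
B=E(I+\tau E)^{-1},\qquad B=2\big(1+\ell\lambda_{\max}(E)\big)\,\hat e\otimes\hat e,
\end{equation}
where $\hat e$ is a unit eigenvector for $\lambda_{\max}(E)$.

The linearisation of \eqref{sys} will be reduced in \S\ref{s_end} to one scalar equation for an antisymmetric matrix field $F$. The operator in that equation and its formal adjoint are
\begin{equation}\label{L}
LF=S:\nabla\big(J^{-1}P\dv F\big),\qquad L^*p=\curl\big(J^{-1}P^\top\dv(pS)\big).
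\end{equation}
Here $(\curl V)_{jl}=\partial_lV_j-\partial_jV_l$, and antisymmetric matrices are paired by summing over $j<l$. Up to sign, the principal symbol of $L^*$ is $J^{-1}\xi\wedge B\xi$.

\begin{prop}\label{inv}
For $(\eps,u)$ in a neighbourhood of $(0,u_0)$ there is a linear differential operator $R$ with $LR=\mathrm{Id}$. Its coefficients are smooth functions of $\eps$, of the point of $Z$, and of finitely many derivatives of $u$ at that point.
\end{prop}

The proof rests on two lemmas about a model operator. Fix $(t,x,\theta_0)\in Z$, take the vectors $\ee_j(t,x)$ as Cartesian axes, and write $y=(y_\parallel,z)\in\R^{d-1}\times\R$. For $(\eps,u)=(0,u_0)$, the derivatives $\partial^\nu A$ at $(t,x,\theta_0)$ are the ordinary derivatives at $y=0$ of the function
\[
y\mapsto A(t,x,\theta_0+|n|z).
\]
The \emph{model operator} $L_0^*$ is the operator $L^*$ on $\R^d$ formed with this coefficient and with ordinary derivatives. A prime denotes $d/dz$, and a dot denotes $d/d\vartheta$.

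In the model $J=1$ and $\Gamma$ is constant. Since $A'=Mv'\otimes\ee_d$, we have $(P')^\top S\ee_d=\ell\,(S:A')\,\ee_d=\ell\,\Gamma'\ee_d=0$. Hence
\begin{equation}\label{model}
L_0^*p=\curl\dv(pB),\qquad B=B(z).
\end{equation}
Let $\beta=(B_{jd})_{j<d}$ and $\sigma=d\vartheta/dz$, and let $\K$ be the field of rational functions of $e^{i\vartheta}$. The model has three properties.
\begin{itemize}[leftmargin=1cm]
\item[(P1)] The entries of $B$ are real analytic in $z\in\R$ and belong to $\K$. This follows from \eqref{B}, Lemma \ref{ell} and Proposition \ref{base}.
\item[(P2)] $\beta\wedge\dot\beta\neq0$ everywhere. Indeed, by \eqref{B}, $\beta$ is a positive multiple of $(I+\tau K)^{-1}m$ or of $(g-K)^{-1}m$, and $\gamma\wedge\dot\gamma\neq0$ by \eqref{gamma}.
\item[(P3)] $\dot\sigma/\sigma\in\K$, but $\sigma$ is transcendental over $\K$. Indeed, $\sigma$ is a constant multiple of $1/W$. By \eqref{W} it is the exponential of a nonconstant Laurent polynomial in $e^{i\vartheta}$, so it has an essential singularity.
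\end{itemize}

We call the components of $L^*$ \emph{basic operators} and assign them order two. In the FTLE case the symbol $\xi\wedge B\xi$ is a multiple of $\xi\wedge\hat e$. The components of $\hat e\wedge L^*$ therefore have order at most one, for every coefficient $A$ near the model. In that case we count them as basic operators too, of order one. The commutator of operators of orders $k_1$ and $k_2$ is assigned order $k_1+k_2-1$. The \emph{symbol} of an operator is its principal symbol of the assigned order.

\begin{lem}[\textbf{\textit{No complex characteristics}}]\label{nochar}
In the model, the symbols of the basic operators and of their iterated commutators have no common zero $\xi\in\C^d\setminus\{0\}$ at $z=0$.
\end{lem}

\noindent{\it Proof.} Dot products of complex vectors are taken to be bilinear. Suppose that $\xi=(k,\zeta_0)\neq0$ is a common zero, with $k\in\C^{d-1}$. Then $B\xi=\lambda_0\xi$ for some $\lambda_0$. By (P2), $\ee_d$ is not an eigenvector of $B$, so $k\neq0$. Writing $\zeta$ for the last component of $\xi$, we have at this point
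\[
\partial_\zeta(\xi\wedge B\xi)=\xi\wedge(B-\lambda_0)\ee_d .
\]
If this were zero, then $(B-\lambda_0)^2\ee_d=0$. Since $B$ is diagonalisable, $\ee_d$ would be an eigenvector. So some component $f$ of $\xi\wedge B\xi$ has $\partial_\zeta f\neq0$. With $k$ fixed, the equation $f=0$ defines an analytic curve $\zeta=\zeta(z)$ through $(0,\zeta_0)$.

The coefficients depend only on $z$. Taking a commutator with the operator whose symbol is $f$ therefore acts on symbols by the vector field $(\partial_\zeta f)\,\partial_z-(\partial_zf)\,\partial_\zeta$. This vector field is tangent to the curve and does not vanish. Hence the symbols of all basic operators vanish to infinite order along the curve at $z=0$. By analyticity,
\begin{equation}\label{branch}
(k,\zeta(z))\ \text{ is a common zero of the basic symbols for all small real }z .
\end{equation}
We show that this is impossible.

\smallskip
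\emph{Divergence case.} By \eqref{B}, the matrices $B$ and $E$ have the same eigenvectors. So \eqref{branch} and \eqref{Em} give a real continuous function $\lambda(z)$ with
\begin{equation}\label{eig}
\zeta m=(\lambda-K)k,\qquad m\cdot k+\ell\,\zeta\,m\cdot(I+\ell K)^{-1}m=(\lambda-\eta)\zeta .
\end{equation}
If $\zeta\equiv0$, then $m\cdot k=0$ for small $z$, and so for all $z$. This contradicts \eqref{gamma}. Hence $\zeta\neq0$ on some interval. There $\lambda$ is not constant, since $m\wedge m'\neq0$. Choosing $z$ for which $\lambda$ is not an eigenvalue of $K$, we see that $k=\zeta(\lambda-K)^{-1}m$ is a multiple of a real vector. After rescaling $(k,\zeta)$ by a constant, $k$ is real.

Put $k_\lambda=(\lambda-K)k$. Since $m\cdot Hm=r^2$, the first equation in \eqref{eig} gives $r^2\zeta^2=k_\lambda\cdot Hk_\lambda$. Multiplying the second equation by $r^2\zeta$ now gives
\[
r^2\big(k_\lambda\cdot k+\ell\,k_\lambda\cdot(I+\ell K)^{-1}k_\lambda\big)=(\lambda-\eta)\,k_\lambda\cdot Hk_\lambda
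\]
for all $\lambda$ in an interval. The left-hand side has degree at most two in $\lambda$. The right-hand side is a cubic with leading coefficient $k\cdot Hk>0$. This is a contradiction.

\smallskip
\emph{FTLE case.} Multiplying $p$ by a positive function of $z$ does not change the zeros of the basic symbols. So we may take $B=e\otimes e$, where $e=(e_\parallel,1)$ and $e_\parallel=(g-K)^{-1}m$. Then $\dv(pB)=(e\cdot\nabla p)\,e+p\,e'$. Up to nonzero factors, the basic symbols are the components of
\[
(e\cdot\xi)\,\xi\wedge e\qquad\text{and}\qquad e\wedge\big((e\cdot\xi)\,\ee_d+\xi\big)\wedge e' .
\]
The vectors $e,\ee_d,e'$ are independent, because $m\wedge m'\neq0$. Hence no nonzero multiple of $e$ is a common zero. A common zero must therefore satisfy $e\cdot\xi=0$ and lie in the span of $e$ and $e'$. It is thus a multiple of $(e/|e|)'$.

By \eqref{branch}, the vector $(e_\parallel/|e|)'$ is then a multiple of $k$ for small $z$. By analyticity, the whole curve $e_\parallel/|e|$ lies on a real line. However, by \eqref{gamma} the origin is interior to the convex hull of the curve $e_\parallel$, and hence to that of $e_\parallel/|e|$. As $d-1\geqslant2$, this is a contradiction. \qed

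\begin{lem}[\textbf{\textit{No exponential solutions}}]\label{noexp}
Let $k\in\C^{d-1}$, and let $p_0(z)$ be a complex formal power series. If $L_0^*\big(e^{k\cdot y_\parallel}p_0(z)\big)=0$, then $p_0=0$.
\end{lem}

\noindent{\it Proof.} Subtracting $B_{dd}I$ from $B$ changes $\dv(pB)$ by a gradient, so it does not change \eqref{model}. Let $B_\parallel$ be the upper left block of $B-B_{dd}I$, and put $V=(p_0\beta)'+p_0B_\parallel k$. The equation says that
\[
k\wedge V=0,\qquad V'=p_0\,(\beta\cdot k)\,k .
\]
Consequently there are a constant vector $k_0\neq0$ and a formal power series $q$ with
\begin{equation}\label{pq}
p_0'\,\beta+p_0\big(\sigma\dot\beta+B_\parallel k\big)=q\,k_0,\qquad q'=p_0\,\beta\cdot k .
\end{equation}
Indeed, if $k\neq0$ we take $k_0=k$. If $k=0$, then $V$ is constant, and we take $q$ constant.

By (P2), neither $k_0\wedge\beta$ nor $\beta\wedge\dot\beta$ vanishes identically. Choose an alternating bilinear form $\varpi$ on $\C^{d-1}$ for which
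\[
\Delta=\varpi(k_0,\beta)\qquad\text{and}\qquad\omega=\varpi(\beta,\dot\beta)
\]
are both nonzero elements of $\K$. This only excludes two proper subspaces of such forms.

Suppose that $p_0\neq0$. We compute in the field of formal Laurent series in $z$, which contains $\K(\sigma)$. Applying $\varpi(k_0,\cdot)$ and $\varpi(\beta,\cdot)$ to the first equation in \eqref{pq} gives
\[
\frac{p_0'}{p_0}=-\sigma\,\frac{\dot\Delta}{\Delta}+\kappa_1,\qquad
\frac q{p_0}=-\sigma\,\frac\omega\Delta+\kappa_2,\qquad\kappa_1,\kappa_2\in\K .
\]
The second equation reads $(q/p_0)'+(q/p_0)(p_0'/p_0)=\beta\cdot k$. Since $d/dz=\sigma\,d/d\vartheta$, it takes the form
\[
-\frac\omega\Delta\Big(\frac{\dot\sigma}\sigma+\frac{\dot\omega}\omega-2\frac{\dot\Delta}\Delta\Big)\,\sigma^2+\kappa_3\,\sigma+\kappa_4=0,\qquad\kappa_3,\kappa_4\in\K .
\]
By (P3), all three coefficients lie in $\K$ and must vanish. The vanishing of the first says that $\sigma\omega/\Delta^2$ is constant. Thus $\sigma\in\K$, contrary to (P3). \qed

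\medskip
\noindent{\it Proof of Proposition \ref{inv}.} We construct a left inverse of $L^*$, first near the point $(t,x,\theta_0)$ fixed above.

\smallskip
\emph{Step 1: the algebraic setting.} Regard $\ell$ and the entries of all $\partial^\nu A$ as independent variables, and let $\mathbf j$ be their values in the model at $y=0$. Let $\mathcal O$ be the ring of germs at $\mathbf j$ of smooth real functions of finitely many of these variables. It is a local ring, whose maximal ideal $\mathfrak m$ consists of the germs vanishing at $\mathbf j$. Each $\partial_j$ acts on $\mathcal O$ by the chain rule, with $\partial_j\ell=0$.

Let $\mathfrak D$ be the ring of differential operators $\sum c_\nu\partial^\nu$ with $c_\nu\in\mathcal O$. Let $\mathfrak J\subset\mathfrak D$ be the left ideal generated by the components of $L^*$. It contains the basic operators and their iterated commutators. We claim that $1\in\mathfrak J$.

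\smallskip
\emph{Step 2: $\mathfrak D/\mathfrak J$ is a finitely generated $\mathcal O$-module.} Apply Hilbert's Nullstellensatz to Lemma \ref{nochar}. For some $N_0$, every monomial $\xi^\nu$ of degree $N_0$ is a finite sum $\sum_iq_{\nu i}(\xi)f_i(\xi)$, where $f_i$ is the symbol at $\mathbf j$ of an operator $T_i\in\mathfrak J$. The polynomials $q_{\nu i}$ can be taken real and homogeneous of the complementary degree.

The operators $\sum_iq_{\nu i}(\partial)\,T_i$ lie in $\mathfrak J$ and have order at most $N_0$. Their coefficients of order $N_0$ form a square matrix that equals the identity at $\mathbf j$, and is therefore invertible over $\mathcal O$. So each $\partial^\nu$ with $|\nu|=N_0$ is congruent modulo $\mathfrak J$ to an operator of lower order. By induction on the order, the $\partial^\nu$ with $|\nu|<N_0$ generate $\mathfrak D/\mathfrak J$.

\smallskip
\emph{Step 3: $\mathfrak D/\mathfrak J=0$.} A complex-valued linear functional on $\mathfrak D/\mathfrak m\mathfrak D\simeq\R[\partial]$ has the form $T\mapsto(Tp)(0)$, where $p$ is a formal power series in $y$ and $T$ is evaluated on the model. It annihilates $\mathfrak J$ exactly when $L_0^*p=0$. Thus the space of formal solutions of $L_0^*p=0$ is the complexified dual of $\mathfrak D/(\mathfrak J+\mathfrak m\mathfrak D)$. By Step 2 it has finite dimension.

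This space is invariant under $\partial_{y_1},\dots,\partial_{y_{d-1}}$. If it were nonzero, it would contain a joint eigenvector of these commuting operators. Such an eigenvector has the form $e^{k\cdot y_\parallel}p_0(z)$, which Lemma \ref{noexp} excludes. Hence $\mathfrak D/\mathfrak J=\mathfrak m\,(\mathfrak D/\mathfrak J)$, and Nakayama's lemma gives $\mathfrak D/\mathfrak J=0$. This proves the claim.

\smallskip
\emph{Step 4: patching.} The claim provides a row $T$ of operators with $TL^*=\mathrm{Id}$. This identity holds wherever $\ell$ and finitely many $\partial^\nu A$ are close to their values in $\mathbf j$. These quantities are smooth functions of $\eps$, of the point of $Z$, and of derivatives of $u$. So the identity holds on a neighbourhood of $(t,x,\theta_0)$, for all $(\eps,u)$ near $(0,u_0)$.

Cover $Z$ by finitely many such neighbourhoods, with left inverses $T^{(i)}$, and take a subordinate partition of unity $(\varrho_i)$. Then $\sum_i\varrho_iT^{(i)}$ is a left inverse of $L^*$ on $Z$. Its formal adjoint is the required operator $R$. \qed

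\subsection{Proof of Theorem \ref{main}}\label{s_end}

\emph{Solution of the two-scale system.} Let $\mathcal F_\eps(u,\Omega)$ be the pair of left-hand sides in \eqref{sys}. By Lemma \ref{piola}, its derivative in the direction $(w,\Omega_1)$ is
\[
\big(\adj(P)\,w+\dv(\Sigma w-\Omega_1),\ \ S:\nabla w\big).
\]
This equals a given pair $(f,h)$ if we set
\[
F=R\big(h-S:\nabla(J^{-1}Pf)\big),\qquad w=J^{-1}P(f+\dv F),\qquad\Omega_1=F+\Sigma w .
\]
Denote this right inverse by $\mathcal K$. The derivative of the map $(\eps,u,\Omega)\mapsto(\eps,\mathcal F_\eps(u,\Omega))$ then has the right inverse
\[
(\eps_1,f,h)\mapsto\big(\eps_1,\ \mathcal K((f,h)-\eps_1\partial_\eps\mathcal F_\eps)\big).
\]
Both the map and this family of right inverses are differential operators on a neighbourhood $\mathcal V$ of $(0,u_0,\Omega_0)$. We shrink $\mathcal V$ so that $u$ is bounded in $\mathcal C^2(Z)$ on it.

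The image of $\mathcal V$ contains $(0,0)$ by Proposition \ref{base}, and it is open by Theorem \ref{NM}. Hence, for $\eps=1/N$ and all large $N$, the system \eqref{sys} has a smooth solution $(u_N,\Omega_N)$, and the $u_N$ are bounded in $\mathcal C^2(Z)$.

\smallskip
\emph{The flow.} Define
\[
\Phi_t(x)=\Psi_t(x)+\frac{\ell(t)}N\,u_N\big(t,x,N\Theta_t(x)\big).
\]
By the chain rule, $D\Phi_t(x)$ is the value of $P$ at $(t,x,N\Theta_t(x))$. So $\Phi_t$ has Jacobian one and satisfies $\Gamma(\ell,E)=g$. It is a covering map of $\M$ that is homotopic to $\Psi_t$, and hence a diffeomorphism. Also $\Phi_0=\mathrm{id}$. Lemma \ref{rebuild} yields $b_N\in\B$, with flow $\phi$, such that $\G[b_N]$ is the prescribed function.

\smallskip
\emph{The estimates.} Put $\Xi_t=\psi_t^{-1}\circ\Phi_t\circ\psi_{a(t)}$. Since $\Theta_t(\psi_{a(t)}(y))=y_d$, Taylor's formula gives $\Xi_t(y)=y+N^{-1}\tilde u_N(t,y,Ny_d)$, where the $\tilde u_N$ are bounded in $\mathcal C^2$. Therefore
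\[
|\partial_t\Xi_t|\leqslant C/N,\qquad|D\Xi_t|+|\partial_tD\Xi_t|\leqslant C,\qquad|D^2\Xi_t|\leqslant CN .
\]
Bounds of this form are preserved under composition and under the substitution $t\mapsto a(t)$. By \eqref{comp} they hold for
\[
\chi_t:=\psi_t^{-1}\circ\phi_{0,t}=\Xi_t\circ\Xi_{a(t)}\circ\cdots .
\]
Differentiating $\phi_{0,t}=\psi_t\circ\chi_t$ in time gives
\[
(b_N-b)(t,\phi_{0,t})=D\psi_t(\chi_t)\,\partial_t\chi_t .
\]
The right-hand side is $O(1/N)$, and its spatial derivative is bounded. The inverse of $D\phi_{0,t}$ is bounded too, because $D\phi_{0,t}$ is bounded and has determinant one. Both estimates follow. \qed

\section{Limits of flows with a common expansion rate field}\label{s_lim}

The planar part of Theorem \ref{lim} comes from an interior estimate, which rules out corrugations. Its proof follows the approach of \cite{Ge}. In this section all derivatives are the ordinary ones.

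\begin{lem}[\textbf{\textit{Interior estimate in the plane}}]\label{plane}
Let $h>0$ be smooth on a closed disc in $\R^2$. Let $\Phi$ be a smooth map on that disc with Jacobian one and singular values $e^{h},e^{-h}$. On each compact subset of the open disc, $|D^2\Phi|$ is bounded by a constant that depends only on $h$ and on that subset.
\end{lem}

\noindent{\it Proof.} Consider an orthonormal frame $X=(\cos\omega,\sin\omega)$, $Y=(-\sin\omega,\cos\omega)$. Put $p=\dv X=Y\omega$ and $q=\dv Y=-X\omega$. Then $pX+qY$ is a rotated gradient of $\omega$, so
\begin{equation}\label{flat}
\dv(pX)+\dv(qY)=0,\qquad|\nabla\omega|^2=p^2+q^2 .
\end{equation}
Take for $X$ and $Y$ the eigenvectors of $D\Phi^\top D\Phi$ with eigenvalues $e^{2h}$ and $e^{-2h}$. The map $\Phi$ preserves divergences, and it carries $e^{-h}X$ and $e^hY$ to an orthonormal frame. The divergences of these two fields are $e^{-h}(p-Xh)$ and $e^h(q+Yh)$. Applying \eqref{flat} to the image frame gives
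\[
\dv\big(e^{-2h}(p-Xh)X\big)+\dv\big(e^{2h}(q+Yh)Y\big)=0 .
\]
Expanding, we obtain $|e^{-2h}\dv(pX)+e^{2h}\dv(qY)|\leqslant C(1+|p|+|q|)$, where $C$ depends only on $h$. Since $h>0$, this can be combined with \eqref{flat} to give
\begin{equation}\label{ricc}
|Xp+p^2|+|Yq+q^2|\leqslant C(1+|p|+|q|).
\end{equation}

Let $0\leqslant\varrho\leqslant1$ be a smooth cutoff supported in the open disc, and let $m_0$ be the maximum of $\varrho\max(|p|,|q|)$. Suppose that it is attained by $\varrho|p|$; the other case is the same. At the maximum point $X(\varrho p)=0$, so $\varrho^2Xp=-\varrho p\,X\varrho$. Multiplying \eqref{ricc} by $\varrho^2$ gives $m_0^2\leqslant C(1+m_0)$.

Hence $p$ and $q$ are bounded on compact subsets. By the second identity in \eqref{flat}, so are the gradients of the angles of both frames. These two angles and $h$ determine $D\Phi$, and the claim follows. \qed

\medskip
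\noindent{\it Proof of Theorem \ref{lim}.} By continuity it suffices to consider a fixed $t>0$. Let $\Phi^N$ and $\Phi$ be the window maps of $b_N$ and $b$.

On matrices $P$ of determinant one, $\G$ is a strictly increasing function of $\mathcal W(P)$, where $\mathcal W(P)$ is
\[
\|P\|_2,\qquad\|P\|_{\textsc{hs}}^2,\qquad\|\adj P\|_{\textsc{hs}}^2,\qquad\text{or}\qquad\det\big(\alpha I+(1-\alpha)P^\top\!P\big)
\]
for $\Lambda$, for $\alpha=1$, for $\alpha=0$ and for $0<\alpha<1$, respectively. Here $\|\cdot\|_{\textsc{hs}}$ is the Hilbert--Schmidt norm. By the Cauchy--Binet formula, the last expression is a constant plus a positive combination of the squared minors of $P$. So each $\mathcal W$ is a convex function of the minors. Each also has bounded sublevel sets within $\{\det P=1\}$.

The function $\mathcal W(D\Phi^N)=:w$ is continuous and independent of $N$. Hence the $D\Phi^N$ are uniformly bounded. Since $\Phi^N\to\Phi$ uniformly, the minors of $D\Phi^N$ converge weak-$*$ to those of $D\Phi$, by the classical weak continuity of minors. Convexity gives $\int\varrho\,\mathcal W(D\Phi)\,dx\leqslant\int\varrho\,w\,dx$ for every continuous $\varrho\geqslant0$. Therefore $\G[b]\leqslant g$.

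Now let $d=2$. The singular values of $D\Phi^N$ are $e^{\pm h}$, where $h\geqslant0$ is determined by $g$ and is smooth on the open set $\{h>0\}=\{g>0\}$. On this set, Lemma \ref{plane} and the Arzel\`a--Ascoli theorem give $D\Phi^N\to D\Phi$ locally uniformly, so $\G[b]=g$ there. Elsewhere $0\leqslant\G[b]\leqslant g=0$. \qed

\section{Consequences for Lagrangian predictions}\label{s_pred}

\subsection{Models with vanishing loss}\mbox{}

\noindent{\it Proof of Corollary \ref{gen}.} Let $\B_0$ be the set of velocity fields for which $E$ vanishes nowhere on $\Ic\times\M$. It is open. If $b^\dagger\in\B_0$, then $g=\G_\alpha[b^\dagger]$ is smooth and positive, whereas $\G_\alpha[U]=0$. Theorem \ref{main} gives the required $b$. It remains to prove that $\B_0$ is dense.

Let $\mathcal X$ be the finite-dimensional space of divergence-free trigonometric polynomial vector fields of degree at most one in each variable. Fix $x\in\M$. As $X$ ranges over the elements of $\mathcal X$ that vanish at $x$, the matrix $DX(x)+DX(x)^\top$ ranges over all traceless symmetric matrices. To see this, take $X(y)=v\sin2\pi k\cdot(y-x)$, with $(v,k)=(e_j,e_i)$ or $(e_i-e_j,\,e_i+e_j)$ for distinct coordinate vectors $e_i,e_j$.

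Take any element of $\B$, with window maps $\Phi_t$. Replace them by $\Phi_t\circ\exp(\ell(t)X)$, where $\exp(sX)$ is the flow of $X\in\mathcal X$. By Lemma \ref{rebuild}, this gives a perturbation in $\B$ that depends smoothly on $X$. Let $E^\circ(X,t,x)$ be the traceless part of its matrix $E$. By incompressibility, $E^\circ=0$ only if $E=0$.

At a zero of $E^\circ$ with $X=0$, the derivative of $E^\circ$ in a direction $X$ vanishing at $x$ is $DX(x)+DX(x)^\top$. So the derivative in $X$ is onto there. By compactness it is onto at every zero with $X$ small. For small $X$ the zero set is therefore a manifold of dimension
\[
\dim\mathcal X+(d+1)-\big(\tfrac12d(d+1)-1\big),
\]
which is less than $\dim\mathcal X$ because $d\geqslant3$. Its projection to $\mathcal X$ has measure zero. Hence almost every small $X$ gives an element of $\B_0$. \qed

\medskip
Take $U=0$ in Corollary \ref{gen}. The model has zero loss \eqref{loss}, and yet it predicts that no particle moves farther than $\delta T$. So, for $d\geqslant3$ and a generic true flow, no function of the loss that vanishes at zero can bound the error in trajectories over the class $\B$.

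\begin{rem}\rm
The fields of \cite{BU1} are also defined for a measure of positive width $\varsigma$, carried by the centred two-point motion $y\mapsto\Phi_t(x+y)-\Phi_t(x)$. Lift this motion to $\R^d$ and take a Gaussian measure. By incompressibility the KL rate equals
\[
\int\Big(\xi\cdot V+\frac\ell2|V|^2\Big)\,\mu(d\xi),\qquad V=\int_0^1A(t,x+s\varsigma\xi)\,\xi\,ds .
\]
For each fixed flow this converges uniformly to $\RL_1$ as $\varsigma\to0$. Thus, for the pairs given by Corollary \ref{gen} with $\alpha=1$, the loss at width $\varsigma$ tends to zero with $\varsigma$. We do not claim exact agreement at a fixed positive width.
\end{rem}

\subsection{Case study}

The mechanism is visible in closed form when $d=3$, $a\equiv0$, $b=0$ and the target is a constant $\lambda>0$. The flow
\[
\phi_{0,t}(x)=x+\frac{\sinh\lambda t}{\pi N}\,\big(\cos2\pi Nx_3,\ \sin2\pi Nx_3,\ 0\big)
\]
is at each point a shear of strength $2\sinh\lambda t$. Its FTLE field equals $\lambda$, while its displacements are $O(1/N)$. The direction of shearing turns with $x_3$, so the strength never has to pass through zero.

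For a second example, let $b=(1,0,0)$ be a uniform current on $\T^3$ and use a sliding window of any length. Let $g=g(x_1)>0$ be smooth, with an arbitrarily high and sharp maximum at $x_1=0$. Theorem \ref{main} gives smooth incompressible flows whose FTLE field is exactly $g$ for every position of the window. The surface $\{x_1=0\}$ is a stationary ridge of this field, and the fluid crosses it everywhere with normal velocity $1+O(1/N)$.

\section{Conclusions and future work}\label{s_concl}

For smooth incompressible flows on $\T^d$ with $d\geqslant3$, a smooth flow is a uniform limit of flows with a given smooth expansion rate field if its own field lies strictly below the given one. It is not such a limit if its field exceeds the given one anywhere. For $d=2$ the two fields must coincide. Consequently, in three dimensions an error bound based on \eqref{loss} needs information beyond the field itself. A uniform bound on velocity gradients is compatible with the flexibility of Theorem \ref{main}, so control of higher derivatives is a natural candidate.

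Several problems remain open. We have not settled the borderline case in which $\G[b]\leqslant g$ with equality somewhere. We do not know whether Theorem \ref{main} has an exact analogue for measures of fixed positive width, or on general closed manifolds. It would also be useful to know how many different fields can be prescribed simultaneously in dimension $d$.

\appendix
\section{Further proofs}

\subsection{Proof of Lemma \ref{gauss}}\label{app_gauss}
Smoothness is clear from \eqref{Gam}. Let $\varkappa>0$. For an eigenvalue $\lambda$ of $E$,
\[
\frac{d}{ds}\Big[\log(1+s\tau\lambda)-(1-\alpha)\log(1+s\ell\lambda)\Big]=\frac{\varkappa\,s\lambda^2}{(1+s\ell\lambda)(1+s\tau\lambda)} .
\]
Integrating over $s\in[0,1]$ and summing over the eigenvalues gives \eqref{logdet}. Differentiating \eqref{logdet} in $E$ gives the first formula in \eqref{grad}.

The measure $\nu=D\Phi_t(x)_\#\mu$ is a centred Gaussian whose covariance has the same eigenvalues as $I+\ell E$. A Gaussian integral gives
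\[
\int\Big(\frac{d\nu}{d\mu}\Big)^{\!\alpha}d\mu=\det(I+\ell E)^{(1-\alpha)/2}\det(I+\tau E)^{-1/2}=e^{-\varkappa\Gamma_\alpha},
\]
which proves the second formula. The cases with $\varkappa=0$ follow by continuity. In particular, when $\det(I+\ell E)=1$,
\[
2\ell^2\Gamma_1=\tr(I+\ell E)-d,\qquad2\ell^2\Gamma_0=\tr\big[(I+\ell E)^{-1}\big]-d .
\]
\qed

\subsection{Proof of Lemma \ref{piola}}\label{app_piola}
Write $D^{ij}$ and $D^{ij,kl}$ for the first and second derivatives of the determinant with respect to the matrix entries, evaluated at $P_s$. Then $Q_j=\int_0^1D^{ij}u_i\,ds$. Derivatives of the determinant of any order are alternating in their row indices, and also in their column indices. Since $\partial_l(P_s)_{ij}=\partial_j(P_s)_{il}$, it follows that
\[
\partial_jD^{ij}=0,\qquad\partial_lD^{ij,kl}=0 .
\]
Hence $\frac d{ds}\det P_s=\ell D^{ij}\partial_ju_i=\ell\,\partial_j(D^{ij}u_i)$. Integration in $s$ gives the first claim.

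For the second claim,
\[
(Q'(u)w)_j=\int_0^1\big(D^{kj}w_k+s\ell\,D^{ij,kl}u_i\,\partial_lw_k\big)\,ds .
\]
Put $(\Sigma w)_{jl}=\ell\int_0^1s\,D^{ij,kl}u_iw_k\,ds$, which is antisymmetric in $(j,l)$. Using $-D^{ij,kl}=D^{kj,il}$, we obtain
\[
(Q'(u)w)_j-\partial_l(\Sigma w)_{jl}=\int_0^1\big(D^{kj}+s\ell\,D^{kj,il}\partial_lu_i\big)w_k\,ds=\int_0^1\frac d{ds}\big(sD^{kj}\big)\,w_k\,ds .
\]
The last integral equals $(\adj(P_1)w)_j$. \qed

\end{document}
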